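# Parallel Off-Policy Learning Needs a Memory as Large as the World

Claude

*Autonomous unpublished manuscript*

## Abstract

A main reason to learn off-policy is that one stream of experience can serve many predictions. We determine how much memory this takes. Consider $J$ predictions, each with its own target policy and reward signal, in a rapidly mixing, well-covered world with about $N$ states. A learner with $M$ bits of memory must find their on-policy Temporal-Difference (TD) fixed points to a small error $\epsilon$. Running the policies one at a time takes $J/\epsilon^2$ steps. We prove that, up to logarithmic factors, the minimax cost under a fixed behavior policy is $JN/(M\epsilon^2)$ when $M$ is below $N$, and $1/\epsilon^2$ when $M$ is above $N$. The cost therefore drops by a factor of $J$ at the threshold. Below it, no shared representation, model, or replay buffer improves on dividing the memory among independent learners. We also prove that when $M\le N/J$, even a learner that chooses its own actions cannot improve on running the policies one at a time. The lower bounds hold for all algorithms. One algorithm, *Stitched TD($\lambda$)*, attains both fixed-behavior rates without any realizability assumption.

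## 1 INTRODUCTION

Off-policy prediction lets an agent learn about policies that it is not following. This is the basis of the Horde architecture and of life-long learning, in which thousands of predictions are updated from a single trajectory (Sutton et al., 2011; White et al., 2012). The agents in this program are meant to be much smaller than their environments (Javed and Sutton, 2024).

With linear function approximation, the natural target for each prediction is the fixed point of On-policy TD($\lambda$) (Tsitsiklis and Van Roy, 1997). One way to reach it is to learn the ratio between the target and behavior stationary distributions (Hallak and Mannor, 2017; Liu et al., 2018). This can be statistically efficient (Kallus and Uehara, 2022), but the agent must be able to represent the ratio.

He et al. (2023) drop that requirement. Building on Precup et al. (2001) and Sutton et al. (2016), their algorithm LC-ETD reweights the TD update by an average of importance-sampling products. It has the right expected update in the limit and needs only one extra scalar per prediction, but its variance remains high. They leave further variance reduction open. Their work raises a broader question: *can a small agent, with no realizability assumption, learn many on-policy solutions from one stream faster than by running the policies in turn?*

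In this paper, we show that in the worst case it cannot, and we find the memory at which this changes. Under a fixed behavior policy, a learner with slightly fewer than $N$ bits gains nothing from pooling its memory across predictions. A learner with slightly more than $N$ bits learns all $J$ predictions at the cost of one. This holds even though tabulating the $J$ density ratios would take $JN$ numbers. We then show that control over the behavior policy does not rescue a learner with $M\le N/J$. The hard tasks have two actions, importance-sampling ratios at most 2, polylogarithmic mixing times, and fully observed states.

## 2 BACKGROUND

We consider a finite Markov Decision Process (MDP) with a behavior policy $\mu$, target policies $\pi_1,\dots,\pi_J$, and an arbitrary initial state. Given $(S_t,A_t)$, the next state and the reward signals $R^1_{t+1},\dots,R^J_{t+1}\in[-1,1]$ are drawn from a fixed unknown distribution. Prediction $j$ concerns signal $j$ under policy $\pi_j$, with discount factor $\gamma<1$.

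Let $\mathbf P_j$, $d_j$, and $\mathbf r_j$ be its transition matrix, stationary distribution, and expected reward vector. Let $\mathbf D_j\doteq\mathrm{diag}(d_j)$ and $\rho^j_t\doteq\pi_j(A_t|S_t)/\mu(A_t|S_t)$. The features $\boldsymbol\phi(s)$ have dimension at most $d$ and form the rows of $\boldsymbol\Phi$. For $\lambda\in[0,1]$, the *on-policy fixed point* is $\boldsymbol\theta_j\doteq\mathbf A_j^{-1}\mathbf b_j$, where

$$\mathbf A_j=\boldsymbol\Phi^\top\mathbf D_j(\mathbf I-\gamma\lambda\mathbf P_j)^{-1}(\mathbf I-\gamma\mathbf P_j)\boldsymbol\Phi,\qquad \mathbf b_j=\boldsymbol\Phi^\top\mathbf D_j(\mathbf I-\gamma\lambda\mathbf P_j)^{-1}\mathbf r_j.$$

We study the class of all tasks that satisfy the following assumptions.

**Assumption 2.1** (Ergodicity)**.** The chains induced by $\mu$ and by each $\pi_j$ are ergodic. From any state, each is within total variation $1/4$ of stationarity after $H$ steps.

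**Assumption 2.2** (Coverage)**.** For all $j,s,a$, we have $\pi_j(a|s)\le\kappa\mu(a|s)$, $d_\mu(s)\ge1/N$, and $d_j(s)\le Cd_\mu(s)$.

**Assumption 2.3** (Features)**.** For all $j,s$, we have $\|\boldsymbol\phi(s)\|\le1$ and $\boldsymbol\Phi^\top\mathbf D_j\boldsymbol\Phi\succeq\omega\mathbf I$.

We take $J\le N$ and $\epsilon\le1/2$. We treat $d$, $\gamma$, $\omega\in(0,1]$, $\kappa\ge2$, and a bound of at least two on the number of actions as constants. The letter $c$ denotes a quantity depending only on these, and it may change between uses. We write $\log$ for the base-2 logarithm and put $\ell\doteq\log(NH/\epsilon)$. The notation $\tilde\Theta$ hides factors polynomial in $H$ and $\ell$.

**Learners** An *$M$-bit learner*, with $M\ge1$, keeps $M$ bits between time steps. At each step it sees $(S_t,A_t,R^1_{t+1},\dots,R^J_{t+1},S_{t+1})$ and updates its memory by an arbitrary rule. It has free access to the time, a random seed, the features, and all the policies. After $n$ steps it outputs estimates based on its memory. It is *$\epsilon$-accurate* if, on every task in the class,

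$$\frac1J\sum_{j=1}^J\mathbb E\|\hat{\boldsymbol\theta}_j-\boldsymbol\theta_j\|^2\le\epsilon^2.$$

Let $n^*$ be the least $n$ for which such a learner exists when the actions are drawn from $\mu$. Let $n^*_{\rm act}$ be the least $n$ when the learner chooses each action from its memory and the current state.

**Evaluating Many Policies** Without a memory limit, sharing data among policies is known to be effective (Yin et al., 2021; Dann et al., 2023; Chen et al., 2024). With hidden states, even one policy is hard to evaluate (Hu and Wager, 2023). Our learners see the state, so the only obstacle is what they can retain.

**Learning with Bounded Memory** Memory-sample trade-offs are known for parity learning (Raz, 2016) and distribution testing (Diakonikolas et al., 2019). The closest results concern estimating the entropy of a distribution on $N$ symbols. Aliakbarpour et al. (2022) conjectured that constant memory requires $N/\epsilon^2$ samples and proposed a hard instance with hidden signs. A recent preprint (arXiv:2612.32352) proves a lower bound of the form $N/(M\epsilon^2)$. These results concern one quantity. Our subject is the factor $J$, which persists although all predictions share the same unknown dynamics, and then disappears.

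## 3 THE MEMORY COST OF PARALLEL PREDICTION

### STITCHED TD

We first describe the algorithm. It maintains $K$ *walkers* for each prediction. A walker waits at a state until the real trajectory supplies a transition that passes a rejection test, and then follows that transition. Assembling trajectories in this way is due to Fonteneau et al. (2010) and, with per-state rejection sampling, to Mandel et al. (2016).

A *phase* lasts $T$ steps and begins with all walkers unmoved. Step $t$ is *accepted* if $U_t\le\rho^j_t/\kappa$, where the $U_t$ are independent uniform variables on $[0,1]$ taken from the seed. At an accepted step, the lowest-numbered unmoved walker at $S_t$, if there is one, moves to $S_{t+1}$.

**Algorithm 1:** One round of Stitched TD($\lambda$) for prediction $j$

1. Place one walker at a fixed state and run $L_0$ phases.
2. Repeat $\log K$ times: duplicate every walker, then run $L_0$ phases.
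3. Record each walker's position as its *anchor*, and set $\mathbf g=\mathbf 0$.
4. For $i=0,\dots,L_1-1$, run a phase. When a walker with anchor $s$ moves at time $t$, add to $\mathbf g$ the vector
$$K^{-1}(\gamma\lambda)^i\big[R^j_{t+1}+\gamma\boldsymbol\phi(S_{t+1})^\top\boldsymbol\theta-\boldsymbol\phi(S_t)^\top\boldsymbol\theta\big]\boldsymbol\phi(s).$$
5. Replace $\boldsymbol\theta$ by the projection of $\boldsymbol\theta+\alpha\mathbf g$ onto the centered ball of radius $1/((1-\gamma)^2\omega)$.

All $J$ copies run on the same stream, and there are two ways to store them. The learner can keep the $JK$ walkers explicitly. Alternatively, it can keep the states and actions of the current round and recompute the walkers when it needs them. This buffer has about $N$ entries or more, but its size does not depend on $J$. Parameter values and proofs are given in the appendix.

**Theorem 3.1** (Cost of Stitched TD($\lambda$))**.** *Let Assumptions 2.1-2.3 hold. There is a constant $c_1$ such that*

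$$n^*\le c_1H^2\ell^6\Big(N+\frac{C+JN/M}{\epsilon^2}\Big)\quad\text{if }M\ge c_1J\ell,$$

$$n^*\le c_1H^2\ell^5\Big(N+\frac{C}{\epsilon^2}\Big)\quad\text{if }M\ge c_1H^2\ell^5N.$$

### A MEMORY THRESHOLD

Near $M=N$, the two bounds can differ by a factor of $J$. *Can a learner that stores only part of the world obtain part of this saving?* Our main result shows that it cannot. Below, $c_0$ is a sufficiently large absolute constant, and

$$C_\epsilon\doteq\lceil3+c_0N\epsilon^2\log^2N\rceil.$$

In particular, $C_\epsilon=4$ whenever $\epsilon^2\le1/(c_0N\log^2N)$.

**Theorem 3.2** (No sharing below the threshold)**.** *Let $N\ge c_0$, $H\ge7\log^2N$, $\epsilon\le1/(c_0\log^2N)$, and $C\ge C_\epsilon$. For every $\lambda\in[0,1]$ and every $M\le N/(c_0\log^2N)$,*

$$N+n^*\ge\frac{JN}{c_0M\epsilon^2\log^7N}.$$

Estimating the mean of one coin already takes $\Omega(1/\epsilon^2)$ steps, and $C_\epsilon/\epsilon^2\le4/\epsilon^2+c_0N\log^2N$. The two theorems therefore match.

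**Corollary 3.3** (Threshold)**.** *For $N,H,\epsilon$ as in Theorem 3.2 and $C=C_\epsilon$,*

$$N+n^*=\begin{cases}\tilde\Theta\big(N+JN/(M\epsilon^2)\big)&\text{if }c_1J\ell\le M\le N/(c_0\log^2N),\\[2pt] \tilde\Theta\big(N+1/\epsilon^2\big)&\text{if }M\ge c_1H^2\ell^5N.\end{cases}$$

*Remark* 3.4. Let $H$ be polylogarithmic, and let $J$ and $\epsilon^{-2}$ equal $N$ up to suitable logarithmic factors. Then a polylogarithmic increase in memory lowers the cost from $\tilde\Theta(N^2)$ to $\tilde\Theta(N)$.

*Remark* 3.5. Theorem 3.2 covers every finite-precision implementation of emphatic traces, learned density ratios, learned models, and experience replay. A method with polylogarithmically many bits per prediction, such as LC-ETD with words of logarithmic length, needs about $N/\epsilon^2$ steps in the worst case. No variance reduction within that budget avoids this cost.

### CHOOSING THE BEHAVIOR

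A life-long learner may select its actions to help its own learning. It can then obtain cost $J/\epsilon^2$ by following each target policy in turn. For a small learner, this is optimal.

**Theorem 3.6** (Adaptive behavior)**.** *Let $N\ge c_0$, $H\ge2\log N$, $C\ge3$, $M\le N$, and $\epsilon^2\le1/(c_0N\log^3N)$. For every $\lambda\in[0,1]$,*

$$n^*_{\rm act}\ge\frac{\min\{J,\,N/M\}}{c_0\epsilon^2\log^3N}.$$

*If $M\ge c_1J\ell$, then on-policy learning of one prediction at a time gives $n^*_{\rm act}\le c_1H\ell^2J/\epsilon^2$.*

*Remark* 3.7. Suppose $M\le\sqrt N$ and $M\ge c_1J\ell$. Then $J\le N/M$, so $n^*_{\rm act}=\tilde\Theta(J/\epsilon^2)$. In the worst case, off-policy learning saves such an agent nothing beyond the factors hidden in $\tilde\Theta$, however it behaves.

## 4 HARD TASKS

### CORRIDORS

Both lower bounds use a *corridor*. It has two actions, the uniform behavior policy, and the single feature $\phi\equiv1$. The trajectory starts in an idle state. The other states are triples $(l,v,z)$ with a layer $l\in\{1,\dots,h\}$, a column $v\in\{1,\dots,W\}$, and a sign $z\in\{\pm1\}$. Here $h\ge2$, and the first $V\le W$ columns are *marked*.

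At every step, a *restart* occurs with probability $1/h$, independently of everything else. A restart leads to layer 1. With probability $1/2$ it picks a uniform column and sign. Otherwise, it picks a uniform marked column and the sign $+1$.

Without a restart, the idle state and layer $h$ lead to the idle state, and layer $l<h$ leads to layer $l+1$. Each action permutes the columns in a known way. Some moves cross a *gate* $g$, which is a known function of the layer, column, and action. Crossing it multiplies the sign by an unknown $w_g\in\{\pm1\}$.

Each $\pi_j$ is deterministic and ignores the sign. It maps the columns of each layer bijectively to those of the next, and it leads from column $v$ of layer 1 to column $v$ of layer $h$. We call this route the *path* $(j,v)$, and we write $y_{j,v}$ for the product of its gates.

Rewards are zero except on a move from $(h,v,z)$ to the idle state with $v\le V$. On that move $R^j=z\xi_j$, where the $\xi_j\in\{\pm1\}$ are drawn afresh and independently, with unknown means $x_{j,v}\in[-1/2,1/2]$.

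**Lemma 4.1.** *If $11hW\le N$, a corridor satisfies Assumptions 2.1-2.3 with $H=h$, $\kappa=2$, and $C=1+2W/V$. For every $\lambda$, we have $\theta_j=\chi\psi_j$, where $\chi\ge1/(8h)$ is known and*

$$\psi_j\doteq\frac1V\sum_{v\le V}x_{j,v}y_{j,v}.$$

### TWO CHOICES OF PATHS

**Network Task** Put $L\doteq3\lceil\log N\rceil$. Let $k$ be the largest integer for which $W=2^k$ and $h=(L+1)(2k-1)+1$ satisfy $11hW\le N$. For large $N$,

$$h\le7\log^2N\quad\text{and}\quad W\ge N/(66h).\tag{1}$$

Identify columns with $k$-bit strings. The corridor has $L+1$ *stages* of $2k-1$ moves each. Within a stage, the successive actions decide whether to flip bits $1,2,\dots,k,\dots,2,1$. Completing stage $p\le L$ in column $v$ crosses the gate $(p,v)$.

Every permutation of $\{0,1\}^k$ is a composition of $2k-1$ permutations that each alter only one bit, in the order above (Beneš, 1964). Hence, for any permutations $\sigma_{j,p}$, there are target policies whose path $(j,v)$ crosses the gates $(p,\sigma_{j,p}(v))$. The last stage returns the path to column $v$. We choose the permutations as follows.

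**Lemma 4.2.** *There are permutations $\sigma_{j,p}$ such that every nonempty set of at most $W/512$ paths contains a path with at least $L/2$ gates that no other path in the set crosses.*

The $LW$ gates determine all $JW$ path signs, but any $W/512$ path signs are independent when the gates are random. This is the source of the threshold. The use of expansion to obtain limited independence follows Siegel (2004).

**Lanes Task** A learner that chooses its actions could steer to a convenient column of the Network task. We therefore use a second corridor for Theorem 3.6. Put $h=\lceil\log N\rceil+1$ and $W=V=\lfloor N/(11h)\rfloor$. Only restarts change the column. Every triple of a layer $l<h$, a column, and an action has its own gate. The target policies play $J$ distinct action sequences of length $h-1$.

## 5 CONCLUSIONS AND DISCUSSION

In this paper, we determined the memory needed to learn many on-policy fixed points from one off-policy stream. Below a threshold near the number of states, independent learners with equal shares of memory are minimax optimal. Above it, one buffer serves every prediction. For agents with at most $N/J$ bits, even adaptive behavior does not improve on sequential on-policy learning. Guarantees that small agents benefit from parallel off-policy learning must therefore use structure beyond coverage and polylogarithmic mixing, such as realizability or close agreement between policies.

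These are worst-case results, and several questions remain. Our proofs use separate reward noise for each prediction, so they do not settle the case of one common reward signal. With constant density ratios, Theorem 3.2 requires $\epsilon$ below about $N^{-1/2}$. For larger $\epsilon$, it uses ratios of order $N\epsilon^2\log^2N$, which do not affect the upper bounds beyond logarithmic factors. For adaptive behavior, our bounds do not match when $N/J<M<N$. Finally, we have not optimized the logarithmic factors or the computation time of the buffer implementation.

## A PROOFS OF THE UPPER BOUNDS

It suffices to obtain mean squared error $c\epsilon^2$ and then rescale $\epsilon$. We may assume $C\le N$, because $d_j\le1\le Nd_\mu$. Fix $j$ and a power of two $K\le\epsilon^{-2}$. Set

$$\omega'=(1-\gamma)\omega,\qquad\alpha=\frac{\omega'K\epsilon^2}{4},\qquad L_0=H\Big\lceil\log\frac{2N}{\epsilon^2}\Big\rceil,\qquad L_1=\Big\lceil\frac{2\ln(1/\epsilon)}{1-\gamma}\Big\rceil.$$

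Start from $\boldsymbol\theta=\mathbf 0$ and run $\lceil4\ln(1/\epsilon)/(\alpha\omega')\rceil$ rounds. The total number of phases is $P\le cH\ell^3/(K\epsilon^2)$. Set

$$\tau=\ln(3NP/\epsilon^2)\le c\ell,\qquad T=(L_0+1)\lceil16\kappa(2CK+N\tau)\rceil.$$

By submultiplicativity of the mixing distance, each chain is within total variation $\epsilon^2/(2N)$ of stationarity after $L_0$ or more steps.

We analyze an ideal version of the algorithm, in which a phase is extended if necessary until every walker has moved.

**The walkers move on-policy.** At any state, a step is accepted with probability $1/\kappa$. Conditional on acceptance, its action has law $\pi_j$.

We can therefore generate a phase as follows. Draw in advance one independent on-policy transition, with its rewards, for each walker. At each step, first toss the acceptance coin. If a walker is to move, use its transition as the real one. Otherwise, draw the real transition conditionally on the coin. Unused transitions are independent of the past, so this construction has the correct law. Hence the moves in an ideal phase are conditionally independent on-policy transitions.

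**Phases rarely need extending.** Call each run of $L_0$ phases a *generation*, and count step 4 as part of the last one. The first generation has one walker.

For a phase in a later generation, condition on the positions at the start of the preceding generation. The originals from the latest duplication are then mutually independent, and so are the copies. Each walker is at $s$ with probability at most $d_j(s)+1/N\le2Cd_\mu(s)$. A sum $X$ of independent Bernoulli variables satisfies $\mathbb P(X\ge2\mathbb EX+\tau)\le e^{-\tau}$. Thus, except with probability $2Ne^{-\tau}$, every state $s$ begins the phase with at most $8CKd_\mu(s)+2\tau$ walkers.

Now inspect every $(L_0+1)$-th step of the phase. Given the earlier inspections, it is an accepted step at $s$ with probability at least $d_\mu(s)/(2\kappa)$. The number of such steps dominates a binomial variable with mean at least $16CKd_\mu(s)+8\tau$. By Chernoff's bound, it falls below half that mean with probability at most $e^{-\tau}$.

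A phase therefore needs extending with probability at most $3Ne^{-\tau}$. The actual and ideal algorithms agree except with probability $\epsilon^2$. Their outputs are bounded, so their mean squared errors differ by at most $c\epsilon^2$.

**The ideal algorithm is accurate.** We have

$$(\mathbf I-\gamma\lambda\mathbf P_j)^{-1}(\mathbf I-\gamma\mathbf P_j)=\mathbf I-\gamma(1-\lambda)\mathbf P_j(\mathbf I-\gamma\lambda\mathbf P_j)^{-1}.$$

The subtracted operator has norm at most $\gamma$ in $L^2(d_j)$. Consequently $\mathbf e^\top\mathbf A_j\mathbf e\ge\omega'\|\mathbf e\|^2$ for all $\mathbf e$, and $\|\mathbf A_j\|\le2$. Since $\|\mathbf b_j\|\le1/(1-\gamma)$, the projection ball contains $\boldsymbol\theta_j$. Since $\alpha\le\omega'/4$, we also have $\|\mathbf I-\alpha\mathbf A_j\|^2\le1-\alpha\omega'$.

Conditional on the start of the last generation, $\mathbf g$ is an average of $K$ independent vectors of norm at most $c$. With a stationary anchor and $L_1=\infty$, each would have mean $\mathbf b_j-\mathbf A_j\boldsymbol\theta$. Our choices of $L_0$ and $L_1$ make the bias at most $c\epsilon^2$. Storing numbers with $c\ell$ bits changes each round's result by at most $\alpha\epsilon^2$. The error $\mathbf e=\boldsymbol\theta-\boldsymbol\theta_j$ therefore satisfies

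$$\|\mathbf e_{\rm new}\|\le\|(\mathbf I-\alpha\mathbf A_j)\mathbf e+\alpha\mathbf n\|+c\alpha\epsilon^2,$$

where $\mathbf n$ has conditional mean zero and second moment at most $c/K$. Apply $(a+b)^2\le(1+\delta)a^2+(1+1/\delta)b^2$ with $\delta=\alpha\omega'/2$ to get

$$\mathbb E\|\mathbf e_{\rm new}\|^2\le(1-\alpha\omega'/2)\,\mathbb E\|\mathbf e\|^2+c\alpha^2/K+c\alpha\epsilon^4.$$

Iterating gives final mean squared error at most $c\epsilon^2$.

**Resources.** The number of steps is $PT\le cH^2\ell^5(C+N/K)/\epsilon^2$.

Explicit storage takes $cJK\ell$ bits. Choosing the largest power of two $K\le\min\{\epsilon^{-2},M/(cJ\ell)\}$ proves the first bound of Theorem 3.1.

The walkers are functions of the seed and of the current round's states and actions. Storing those states and actions, together with each prediction's $\boldsymbol\theta$ and $\mathbf g$, takes $cH^2\ell^5(CK+N)+cJ\ell$ bits. Choosing the largest power of two $K\le\min\{\epsilon^{-2},N/C\}$ proves the second bound.

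For the upper bound of Theorem 3.6, take $K=1$ and let the agent follow $\pi_j$, serving as the walker itself. Each prediction then takes $c\ell/\epsilon^2$ rounds of $L_0+L_1\le cH\ell$ steps. ∎

## B PROPERTIES OF CORRIDORS

**Proof of Lemma 4.1.** After $h$ steps, either a restart has occurred or the state is idle. Hence every stationary policy mixes exactly in $h$ steps. Layer $l$ has stationary mass $h^{-1}(1-1/h)^{l-1}\ge1/(eh)$, and the idle state has mass $(1-1/h)^h\ge1/4$.

Both $\mu$ and $\pi_j$ preserve the uniform distribution on columns and signs. Under either policy, every state therefore has probability at least $1/(4W)$ within its layer. This gives irreducibility and $d_\mu\ge1/(11hW)$. The idle state's self-loop gives aperiodicity. Under $\pi_j$, the probability of a state within its layer is at most $1/(4W)+1/(2V)$, which gives the stated $C$.

The uniform half of the restart distribution contributes mean reward zero. The other half reaches marked column $v$ of layer $h$ with sign $y_{j,v}$. The stationary mean of $R^j$ is thus $(1-1/h)^h\psi_j/(2h)$. With a constant feature, $\theta_j$ is this mean divided by $1-\gamma$. ∎

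**Proof of Lemma 4.2.** Choose the permutations independently and uniformly. Fix $s\le W/512$ paths and reveal their $sL$ gates one at a time. Each repeats an earlier gate with conditional probability at most $s/(W-s)\le2^{-8}$. The probability of at least $sL/4$ repeats is at most $2^{sL}2^{-2sL}=2^{-sL}$.

There are at most $(JW)^s\le N^{2s}$ sets of $s$ paths, and $2^L\ge N^3$. Since $\sum_{s\ge1}N^{-s}<1$, some choice of permutations gives every such set fewer than $sL/4$ repeats. Shared gates then account for at most $sL/2$ of the $sL$ crossings. Some path in the set therefore has at least $L/2$ unshared gates. ∎

### INFORMATION IN A BLOCK

The following setup applies to the Network task under $\mu$, and to the Lanes task with learner-chosen actions.

Draw the gates independently and uniformly. Independently of them, draw the $x_{j,v}$ independently from the density $f(x)=30(1/4-x^2)^2$ on $[-1/2,1/2]$. This density satisfies $\int(f')^2/f=40$.

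An *episode* begins with a restart transition and ends just before the next one. A *block* consists of $B$ consecutive episodes. Freeze the learner's memory after step $n$, and continue the trajectory until $\lceil n/B\rceil$ blocks are complete.

The *skeleton* consists of the seed, the times and destinations of restarts, and, in the Network task, all actions. It is independent of $(w,x)$ and determines the layer and column at every time.

Call an episode *scored* if it produces rewards. For a scored episode $i$, let $v_i$ be its last column and $\xi_{j,i}$ its reward variables. Define

$$\eta_{j,i}\doteq\frac{\xi_{j,i}-x_{j,v_i}}{1-x_{j,v_i}^2}.$$

Given $x$ and the skeleton, these variables are independent of each other and of $w$. They have mean zero and variance at most $4/3$.

A *configuration* is the learner's memory together with the current sign, taken as $+1$ in the idle state. It has at most $2^m$ values, where $m\doteq M+1$. The *record* $\Pi$ of a block lists its initial configuration $q$, its final configuration, and the gates it crosses with their values. For the scored episodes of the block, define

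$$u_{j,i}\doteq\mathbb E[\eta_{j,i}\mid x,w,\text{skeleton},\Pi],\qquad Y_j\doteq\sum_i y_{j,v_i}u_{j,i}.$$

Part (b) of the next lemma is a bound of the kind used by Barnes et al. (2020). Part (c) uses the van Trees argument (Gill and Levit, 1995).

**Lemma B.1.**

*(a) The variables $u_{j,i}$ depend on $w$ only through $\Pi$.*

*(b) Fix $x$, $w$, the skeleton, and any initial configuration. If the record then has at most $2^{m'}$ possible values, then $\sum_{j,i}\mathbb Eu_{j,i}^2\le5m'/2$.*

*(c) If the learner is $\epsilon$-accurate and $V\le(128h\epsilon)^{-2}$, then*

$$\sum_{\rm blocks}\sum_j\mathbb EY_j^2\ge\frac{J}{(16h\epsilon)^2}.$$

*Proof.* (a) Given $x$, the skeleton, and $q$, the block's reward variables are independent of $w$. A given record occurs exactly when two conditions hold. First, $w$ has the listed values. Second, the reward variables reproduce the record when the block is run with those listed values. The first condition involves only $w$, and the second involves only the reward variables. They therefore remain independent given the record.

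(b) Measure information in nats. Pinsker's inequality gives

$$\mathbb E\big(\mathbb E[\xi_{j,i}\mid\Pi]-x_{j,v_i}\big)^2\le2I(\xi_{j,i};\Pi).$$

By independence, these mutual informations sum to at most the entropy of $\Pi$, which is at most $m'\ln2$. The claim follows from $(1-x^2)^{-2}\le16/9$ and $(32/9)\ln2<5/2$.

(c) Let $\partial_j\doteq\sum_{v\le V}y_{j,v}\,\partial/\partial x_{j,v}$, so that $\partial_j\psi_j=1$. Given $w$ and the skeleton, applying $\partial_j$ to the joint log-density of $(x,\xi)$ gives $Z_j^0+Z_j$, where

$$Z_j^0=\sum_{v\le V}y_{j,v}\frac{f'(x_{j,v})}{f(x_{j,v})},\qquad Z_j=\sum_{\text{all scored }i}y_{j,v_i}\eta_{j,i}.$$

The estimate $\hat\psi_j=\hat\theta_j/\chi$ is a function of $\xi$, $w$, and the skeleton. The density vanishes on the boundary, so integration by parts gives

$$\mathbb E[(\hat\psi_j-\psi_j)(Z_j^0+Z_j)]=1.$$

Let $\mathcal G$ be generated by $x$, $w$, the skeleton, and all records. Put $\mathcal I_j\doteq\mathbb E(\mathbb E[Z_j\mid\mathcal G])^2$. The error $\hat\psi_j-\psi_j$ is $\mathcal G$-measurable, and $\mathbb E(Z_j^0)^2=40V$. By Cauchy-Schwarz,

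$$\mathbb E(\hat\psi_j-\psi_j)^2\ge\frac1{2\mathcal I_j+80V}.$$

Average over $j$, and apply Jensen's inequality and $\chi\ge1/(8h)$. This gives $2J^{-1}\sum_j\mathcal I_j+80V\ge(8h\epsilon)^{-2}$. The assumption on $V$ then gives $\sum_j\mathcal I_j\ge J(16h\epsilon)^{-2}$.

Finally, fix $x$, $w$, and the skeleton. Each block has fresh reward variables, and it affects later blocks only through its final configuration. Thus $\mathbb E[\eta_{j,i}\mid\mathcal G]=u_{j,i}$, and the variables $Y_j$ of successive blocks are martingale differences. Hence $\mathcal I_j=\sum_{\rm blocks}\mathbb EY_j^2$. ∎

## C PROOF OF THEOREM 3.2

Use the Network task with $B=W/16$ and $V=\min\{W,\lfloor(128h\epsilon)^{-2}\rfloor\}$. For large $c_0$, the hypotheses and Eq. (1) give $V\ge1$, $2m\le W/512$, and

$$1+2W/V\le3+4W(128h\epsilon)^2\le C_\epsilon.$$

The task therefore belongs to the class. We show that every block satisfies

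$$\sum_j\mathbb EY_j^2\le24m(\ln W+1).\tag{2}$$

The right side does not depend on $J$.

Under $\mu$, a completed stage randomizes every bit of the column. Given the restart times, the columns at the ends of all completed stages are therefore independent and uniform.

Let $\mathcal R$ be the set of gates crossed in the block, which is determined by the skeleton. Call a path *exposed* if at least $L/2$ of its gates lie in $\mathcal R$, and *hidden* otherwise. Split $Y_j=Y_j^{\rm exp}+Y_j^{\rm hid}$ according to the status of the path $(j,v_i)$.

**Exposed paths.** Given the restart times, the gates of a fixed path belong to $\mathcal R$ independently, each with probability at most $B/W=1/16$. The path is thus exposed with probability at most $2^L16^{-L/2}=2^{-L}$. Each path appears in at most $B$ terms, and conditional expectation does not increase second moments. Hence

$$\sum_j\mathbb E(Y_j^{\rm exp})^2\le\tfrac43B\cdot JW2^{-L}\le1.\tag{3}$$

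**Hidden paths.** Fix $x$, the skeleton, and the values of the gates in $\mathcal R$. Let $\mathbf y$ be the vector of signs of the hidden paths.

By Lemma 4.2, every nonempty set of at most $2m$ hidden paths has a gate outside $\mathcal R$ that exactly one of them crosses. The product of their signs therefore has mean zero. It follows that every polynomial of degree at most $2m$ in $\mathbf y$ has the same mean as it would under independent uniform signs.

Now run the block from any fixed configuration $q$. By Lemma B.1(a), averaging over the block's reward variables gives

$$\sum_j\mathbb E_\xi(Y_j^{\rm hid})^2=\mathbf y^\top\boldsymbol\Sigma_q\mathbf y,$$

where $\boldsymbol\Sigma_q$ does not depend on the gates outside $\mathcal R$. Explicitly, $\boldsymbol\Sigma_q$ is the positive semidefinite matrix defined by

$$\mathbf f^\top\boldsymbol\Sigma_q\mathbf f=\sum_j\mathbb E_\xi\Big(\sum_{i:\,(j,v_i)\text{ hidden}}f_{j,v_i}u_{j,i}\Big)^2\quad\text{for all real vectors }\mathbf f.$$

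Let $\Delta$ be the largest number of scored episodes of the block that end in the same column. If $\Delta=0$ there is nothing to bound. Otherwise, replacing $u$ by $\eta$ can only increase the quadratic form, so $\|\boldsymbol\Sigma_q\|\le4\Delta/3$.

Given $w$, the skeleton, and $q$, the only free part of the record is the final configuration. Cauchy-Schwarz and Lemma B.1(b) with $m'=m$ therefore give $\operatorname{tr}\boldsymbol\Sigma_q\le5\Delta m/2$.

Put $\zeta=3/(16\Delta)$, so that $\zeta\|\boldsymbol\Sigma_q\|\le1/4$. Let $\tilde{\mathbf y}$ have independent uniform signs, and let $\mathbf G$ be an independent standard Gaussian vector. Then

$$\mathbb Ee^{\zeta\tilde{\mathbf y}^\top\boldsymbol\Sigma_q\tilde{\mathbf y}}=\mathbb Ee^{\sqrt{2\zeta}\,\mathbf G^\top\boldsymbol\Sigma_q^{1/2}\tilde{\mathbf y}}\le\mathbb Ee^{\zeta\mathbf G^\top\boldsymbol\Sigma_q\mathbf G}=\det(\mathbf I-2\zeta\boldsymbol\Sigma_q)^{-1/2}\le e^{2\zeta\operatorname{tr}\boldsymbol\Sigma_q}\le e^m.$$

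For $t\ge0$ we have $t^m\le(m/(e\zeta))^me^{\zeta t}$. Since $(\mathbf y^\top\boldsymbol\Sigma_q\mathbf y)^m$ has degree $2m$,

$$\mathbb E(\mathbf y^\top\boldsymbol\Sigma_q\mathbf y)^m=\mathbb E(\tilde{\mathbf y}^\top\boldsymbol\Sigma_q\tilde{\mathbf y})^m\le(m/\zeta)^m.$$

The actual initial configuration may depend on $w$ in any way. However, it has at most $2^m$ values, and the block's reward variables are independent of it and of $w$. Therefore

$$\sum_j\mathbb E(Y_j^{\rm hid})^2\le\mathbb E\max_q\mathbf y^\top\boldsymbol\Sigma_q\mathbf y\le\Big(\sum_q\mathbb E(\mathbf y^\top\boldsymbol\Sigma_q\mathbf y)^m\Big)^{1/m}\le\frac{2m}\zeta\le11\Delta m.\tag{4}$$

**Conclusion.** The last columns are independent and uniform, so

$$\mathbb Ee^\Delta\le W\big(1+(e-1)/W\big)^B\le eW.$$

Thus $\mathbb E\Delta\le\ln W+1$. Averaging Eq. (4) and combining it with Eq. (3), using $Y_j^2\le2(Y_j^{\rm exp})^2+2(Y_j^{\rm hid})^2$, proves Eq. (2). Lemma B.1(c) now gives

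$$\frac J{(16h\epsilon)^2}\le\Big(\frac{16n}W+1\Big)\,24m(\ln W+1).$$

The theorem follows from Eq. (1), $W\le N$, and $m\le2M$. ∎

## D PROOF OF THE LOWER BOUND IN THEOREM 3.6

Use the Lanes task with $B=m$. It belongs to the class by Lemma 4.1. For large $c_0$, we have $V\le(128h\epsilon)^{-2}$ and $W\ge N/(22h)$.

Given $w$, the skeleton, and $q$, a record is determined by the final configuration and at most $B(h-1)$ binary actions. Lemma B.1(b) thus applies with $m'=mh$.

The gates crossed now depend on the learner. We compare each sign with its conditional mean given the others, a device used by Chatterjee (2007).

For a scored episode $i$, let $\mathcal H_i^0$ be generated by $x$, the skeleton, $q$, all reward variables of the block, and all gates in the columns of the block's other episodes. Let $\mathcal H_i$ also include the gates crossed in episode $i$ and their values. Define

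$$\hat y_{j,i}\doteq\mathbb E[y_{j,v_i}\mid\mathcal H_i],\qquad\hat Y_j\doteq\sum_i\hat y_{j,i}u_{j,i}.$$

**Comparing $Y_j$ with $\hat Y_j$.** The whole record is $\mathcal H_i$-measurable. By Lemma B.1(a), so are $u_{j,i}$ and $Y_j-y_{j,v_i}u_{j,i}$. Hence

$$\mathbb E\big[(y_{j,v_i}-\hat y_{j,i})\,u_{j,i}\,(Y_j-y_{j,v_i}u_{j,i})\big]=0.$$

Summing over $i$ gives $\mathbb E[(Y_j-\hat Y_j)Y_j]\le2\sum_i\mathbb Eu_{j,i}^2$. Since $2\hat Y_jY_j\le\hat Y_j^2+Y_j^2$, we obtain

$$\mathbb EY_j^2\le4\sum_i\mathbb Eu_{j,i}^2+\mathbb E\hat Y_j^2.\tag{5}$$

**Bounding $\hat Y_j$.** If another episode of the block uses column $v_i$, then $\hat y_{j,i}=y_{j,v_i}$.

Otherwise, let $Q_i$ be the law of that column's gates given $\mathcal H_i^0$. This law does not depend on the block's reward variables. Given $\mathcal H_i^0$, the episode probes the gates by a decision tree. Thus $\hat y_{j,i}$ is the mean of $y_{j,v_i}$ under $Q_i$, conditional on the values of the probed gates.

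In both cases, $\hat y_{j,i}$ is determined by $x$, $w$, the skeleton, $q$, and the gates crossed in episode $i$. It is therefore $\mathcal G$-measurable, and it is fixed before $\xi_{j,i}$ is drawn. So $\hat Y_j$ is the conditional expectation, given $\mathcal G$, of the martingale sum $\sum_i\hat y_{j,i}\eta_{j,i}$. This gives

$$\mathbb E\hat Y_j^2\le\tfrac43\sum_i\mathbb E\hat y_{j,i}^2.\tag{6}$$

**Bounding the predictions.** Fix $x$ and all of the skeleton except $v_i$. The column $v_i$ is uniform and independent of $(q,w)$. Let $\mathcal C$ be the set of columns of the block's other episodes. The event $v_i\in\mathcal C$ has probability at most $m/W$.

Suppose $v_i\notin\mathcal C$. The episode follows at most one target policy. For every other $j$, the path $(j,v_i)$ contains an unprobed gate, so its sign would be conditionally unbiased if $Q_i$ were uniform. By Pinsker's inequality and the chain rule for relative entropy,

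$$\mathbb E\big[\hat y_{j,i}^2\,\mathbb 1\{\text{episode }i\text{ does not follow }\pi_j\}\mid\mathcal H_i^0\big]\le2\,\mathrm{KL}(Q_i\,\|\,\text{uniform}).$$

Write $w_v$ for the gates of column $v$. Different columns are independent, so

$$\mathbb E\big[\mathrm{KL}(Q_i\,\|\,\text{uniform})\,\mathbb 1\{v_i\notin\mathcal C\}\big]=\frac1W\sum_{v\notin\mathcal C}I(w_v;q\mid w_{\mathcal C})\le\frac{m\ln2}W.$$

Together, these bounds give $\sum_j\mathbb E\hat y_{j,i}^2\le1+3Jm/W$.

**Conclusion.** By Eqs. (5) and (6), every block satisfies

$$\sum_j\mathbb EY_j^2\le10mh+\tfrac43m\Big(1+\frac{3Jm}W\Big)\le m\Big(11h+\frac{4Jm}W\Big).$$

There are $\lceil n/m\rceil$ blocks, so Lemma B.1(c) gives

$$(n+m)\Big(\frac{11h}J+\frac{4m}W\Big)\ge\frac1{(16h\epsilon)^2}.$$

Hence $n+m\ge c'\min\{J,N/M\}/(\epsilon^2\log^3N)$ for an absolute constant $c'>0$. By the hypotheses on $\epsilon$ and $M$, the right side is at least $c'c_0N$, which exceeds $2m$ for large $c_0$. Thus $n$ is at least half of the right side, which proves the theorem. ∎
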